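# Uniform Consistency of Iterated Location-adaptive Kernel Estimators from an Arbitrary Pilot

Claude

*Autonomous unpublished manuscript*

**Summary.** The adaptive kernel estimator of a density on $\mathbf R^d$ gives the observation $\xi_i$ the window width $h\,u(\xi_i)^{-\alpha}$, where $u$ is a pilot estimate. We feed the output back as the next pilot, and assume nothing of the first pilot except positivity. Let the kernel be normal, $h\to0$ and $nh^d/\log n\to\infty$. Then the late iterates are uniformly consistent for every uniformly continuous density, simultaneously for all pilots, if and only if $\alpha\le 1/d$. The same threshold holds for the estimators that are their own pilots. For $\alpha\le1/d$ we also prove $L^1$ consistency in probability for every density, and local rates for smooth densities. For other continuous radially nonincreasing kernels we give an exact criterion, and show that it can fail with $\alpha<1/d$.

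## 1. Introduction

A location-adaptive kernel estimator uses narrow windows where the density is high and wide windows where it is low. Breiman, Meisel and Purcell (1977) take widths proportional to nearest-neighbor distances, which amounts to the power $-1/d$ of the density. Abramson (1982b) takes the power $-1/2$, and Silverman (1986, Sect. 5.3) a general power $-\alpha$. Each rule needs a pilot estimate of the very density that is sought.

The existing theory rests on the quality of that pilot. Nolan and Marron (1989) prove uniform consistency of the Breiman–Meisel–Purcell estimator by first proving it for the nearest-neighbor pilot; see also Devroye and Penrod (1986), and Devroye (1985) for the $L^1$ case. Abramson (1982a) shows that the choice among consistent pilots can be immaterial. Hall and Marron (1988) and Giné and Sang (2010, 2013) obtain rates for the square root law by expanding about a pilot that converges at a known rate. Results that are uniform in the smoothing parameter (Nolan and Marron, 1989; Einmahl and Mason, 2005) allow data-based choices, but only within a class of small entropy.

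An obvious way to dispense with a good pilot is to use the adaptive estimate as a new pilot and repeat. A fixed point of this procedure needs no pilot at all. Particle methods in astrophysics determine windows and density together (Springel and Hernquist, 2002), but there the density at a particle is computed with that particle's own window, so the equations decouple. Here they form a coupled system of $n$ nonlinear equations. The system is not monotone, since narrowing a window raises the estimate nearby and lowers it farther away. We know of no consistency theorem for its solutions, or for the iteration from an unrestricted start.

This paper shows that the iteration can create consistency. For the normal kernel it repairs every pilot, however the pilot depends on the data, exactly when $\alpha\le1/d$. Thus the nearest-neighbor exponent is critical and has this property in every dimension, while the square root law has it only in dimensions one and two.

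The usual split into bias and variance is not available, because an arbitrary pilot has $n$ free parameters. We replace it by a deterministic inequality: after enough steps, the observations at which the estimate is below $\tau$ have local density $O(\tau)$. This plays the part of the bound on overlapping nearest-neighbor spheres in Sect. 4.5 of Nolan and Marron (1989). Magnifying the iteration to the scale of one window then reduces consistency to a Liouville theorem for a noiseless recursion. That kind of reduction is borrowed from the theory of nonlinear differential equations (Gidas and Spruck, 1981).

Section 2 defines the estimators and Sect. 3 states the results. The Liouville condition is examined for particular kernels in Sect. 4. The general theorem is proved in Sect. 5, and the remaining results in Sect. 6.

## 2. Iterated Estimators

Let $\xi_1,\xi_2,\ldots$ be independent with distribution $P$ and density $p$ on $\mathbf R^d$, and let $P_n$ be the empirical measure. A *kernel* is a continuous probability density $K$ that is a nonincreasing function of $|x|$. Fix $\alpha>0$ and put
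$$\beta=\alpha d,\qquad K_s(z)=s^{\beta}K(s^{\alpha}z)\quad(s\ge0).$$

(2.1) *The iteration.* A *pilot* is any function $u$ that is positive at $\xi_1,\ldots,\xi_n$. For $h>0$ define
$$Tu(x)=\frac1{nh^d}\sum_{i=1}^nK_{u(\xi_i)}\Big(\frac{x-\xi_i}{h}\Big).$$
This is a probability density, and again a pilot. The iterates $T^mu$ all use the same $h$. The size of a pilot is measured by
$$R(u)=\max_i\max\{u(\xi_i),\,1/u(\xi_i)\}.$$

(2.2) *Classical cases.* With $\alpha=1/d$ and a nearest-neighbor pilot, $Tu$ is the Breiman–Meisel–Purcell estimator. With $\alpha=1/2$ it is the square root law without clipping. A fixed-window pilot of any width between $1/n$ and $1$ has $\log R(u)=O(\log n)$, whether or not it is consistent.

(2.3) *Self-consistent estimators.* These are the pilots with $Tu=u$.

(2.4) *The noiseless recursion.* An *ancient orbit* is a sequence $(v_t)_{t\le0}$ of continuous functions on $\mathbf R^d$, all with values in one compact subinterval of $(0,\infty)$, such that
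$$v_{t+1}(x)=\int K_{v_t(y)}(x-y)\,dy\qquad(t=-1,-2,\ldots).$$
Call $(K,\alpha)$ *rigid* if the only ancient orbit is $v_t\equiv1$.

## 3. Statement of Results

Let $h$ range over $[a_n,b_n]$, where
$$b_n\to0,\qquad na_n^d/\log n\to\infty.\tag{3.1}$$
Call $(K,\alpha)$ *self-correcting* if, for every uniformly continuous density $p$, every such range and every sequence $M_n\to\infty$,
$$\sup_{a_n\le h\le b_n}\ \sup_u\ \sup_{m\ge M_n+\log_2R(u)}\|T^mu-p\|_\infty\to0\quad\text{almost surely.}\tag{3.2}$$
The middle supremum is over all pilots. So $h$, $u$ and $m$ may all be chosen from the data.

**(1) Theorem.** *The pair $(K,\alpha)$ is self-correcting if and only if*

(i) *$\alpha\le1/d$, and*

(ii) *$(K,\alpha)$ is rigid.*

*Under these conditions (3.2) also holds for every bounded density, with the norm taken over any compact set of continuity points of $p$.*

For the normal kernel, the first condition implies the second.

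**(2) Theorem.** *Let $K$ be the standard normal density, let $p$ be uniformly continuous, and assume (3.1).*

(i) *If $\alpha\le1/d$, then $(K,\alpha)$ is self-correcting. Almost surely, self-consistent estimators exist for all large $n$ and all $h\in[a_n,b_n]$, and the supremum of $\|u-p\|_\infty$ over all of them tends to zero.*

(ii) *If $\alpha>1/d$, then almost surely, for all large $n$ and all $h\in[a_n,b_n]$, there is a self-consistent estimator with $\|u\|_\infty\le Ch^{d/(\beta-1)}$. These estimators tend uniformly to zero.*

Condition (ii) of Theorem 1 is not redundant for other kernels.

**(3) Corollary.** *Every kernel is self-correcting for $\alpha\le1/(2d)$, which includes the square root law on the line. On the line there is also a smooth compactly supported kernel that is not self-correcting for any $\alpha\in[0.95,1]$.*

In the $L^1$ norm no condition on $p$ is needed.

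**(4) Theorem.** *Let $K$ be normal and $\alpha\le1/d$. Let $h=h_n$ be nonrandom, with $h\to0$ and $nh^d\to\infty$. Then for every density $p$,*
$$\sup_u\ \sup_{m\ge\log_2(nR(u))}\int|T^mu-p|\to0\quad\text{in probability.}$$

The last result gives rates.

**(5) Theorem.** *Let $K$ be normal and $\alpha\le1/d$. Assume (3.1) and $b_n\log^2n\to0$. Let $p$ be bounded, and let it be positive and $r$ times continuously differentiable near a compact set $S$. Here either $r=2$, or $r=4$ and $\alpha=1/2$. There is a constant $C$ such that almost surely, for all large $n$,*
$$\sup_S|T^mu-p|\le C\Big\{h^r+\Big(\frac{\log n}{nh^d}\Big)^{1/2}+h^{1/\alpha}\Big\}$$
*for all $h\in[a_n,b_n]$, all pilots $u$ and all $m\ge\log_2R(u)+C\log n$. The term $h^{1/\alpha}$ may be omitted if $p$ vanishes outside a convex body and is bounded away from zero on it.*

For $\alpha\le\min(1/2,1/d)$, a suitable $h$ gives the minimax rate $(\log n/n)^{2/(d+4)}$. Under the support condition, the square root law with $d\le2$ gives $(\log n/n)^{4/(d+8)}$. This is the rate that Giné and Sang (2013) obtain, without that condition, from clipping and a tuned pilot. The term $h^{1/\alpha}$ comes from distant observations with very wide windows, an effect found by Terrell and Scott (1992) even when the pilot is $p$ itself.

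We do not claim that the self-consistent estimator is unique, or that the iteration converges for fixed $n$. Nor do we determine its behavior from a consistent pilot when $\alpha>1/d$.

## 4. Examples

This section checks rigidity. Together with Theorem 1, it proves Corollary 3 and the first assertion of Theorem 2.

Let $a$ and $b$ be the infimum and supremum of an ancient orbit over space and time. If $a=b$, the recursion gives $a=1$. Suppose instead that $D=\alpha\log(b/a)>0$. A change of variable gives
$$v_{t+1}(x)=\int w(z)^dK(w(z)z)\,dz,\qquad w(z)=\{v_t(x-b^{-\alpha}z)/b\}^{\alpha}\in[e^{-D},1].\tag{4.1}$$
Let $U(D)$ and $V(D)$ be the integrals over $z$ of the maximum and the minimum of $w^dK(wz)$ for $e^{-D}\le w\le1$. Every $v_t$ has a predecessor, so $b\le U(D)$ and $a\ge V(D)$. Therefore
$$V(D)\le a=e^{-D/\alpha}b\le e^{-D/\alpha}U(D).\tag{4.2}$$
Rigidity follows if this leads to a contradiction.

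### *4.1. Arbitrary Kernels*

Since $K(wz)\ge K(z)$, we have $V(D)\ge e^{-dD}$. For the uniform density on a centered ball, direct integration gives $U(D)=1+dD$. Every kernel is a mixture of such densities, so $U(D)\le1+dD<e^{dD}$. This contradicts (4.2) when $\alpha\le1/(2d)$.

### *4.2. The Normal Kernel in Two or More Dimensions*

Let $Z$ be standard normal in $\mathbf R^d$. Write the density of $|Z|$ as $g(r)/r$, so that $g(r)$ is proportional to $r^de^{-r^2/2}$. Put $\kappa=\max g=g(\sqrt d)$. Then
$$2\kappa=\int_0^\infty|g'|=E\big|d-|Z|^2\big|<d.\tag{4.3}$$
For $d\ge2$ the inequality follows from $\operatorname{Var}|Z|^2=2d$. For $d=1$ we have $\kappa=(2/\pi e)^{1/2}=0.4839\ldots$.

In polar coordinates, $w^dK(wz)\,dz$ becomes $g(wr)\,dr/r$. Because $g$ is unimodal,
$$U(D)=1+\kappa D,\qquad V(D)=\mathbf P\{|Z|\le r_1\}+\mathbf P\{|Z|>e^Dr_1\},$$
where $g(r_1)=g(e^Dr_1)$. With $y=2D$ and $\theta=y/(e^y-1)\in(0,1)$, the solution is $r_1^2=d\theta$.

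Put $F(D)=V(D)-e^{-dD}U(D)$. If $\alpha\le1/d$, then (4.2) requires $F(D)\le0$. The function $F$ tends to zero at $0$ and at $\infty$, and $F'=f_2-f_1$, where
$$f_1=g(r_1)=\kappa(\theta e^{1-\theta})^{d/2},\qquad f_2=e^{-dD}(d-\kappa+d\kappa D).$$
By (4.3), $f_1(0)<f_2(0)$. The derivative of $\log\theta$ with respect to $y$ is $(1-\theta)/y-1$. So, differentiating in $D$ and using (4.3) again,
$$\frac1d\Big(\log\frac{f_1}{f_2}\Big)'=\frac{(1-\theta)^2}{y}+\theta-\frac{\kappa}{d-\kappa+d\kappa D}>\frac{(1-\theta)^2}{y}+\theta-\frac1{1+dD}.\tag{4.4}$$
The Cauchy–Schwarz inequality gives $(1-\theta)^2/y+\theta^2\ge1/(1+y)$. Hence $f_1/f_2$ is strictly increasing when $d\ge2$. Thus $F$ first increases and then decreases, and is positive on $(0,\infty)$. This is the required contradiction.

### *4.3. The Normal Kernel on the Line*

Let $d=1$ and $\alpha\le1$. First suppose $D\le1$, so that $y\le2$. Completing the square gives
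$$(1-\theta)^2/y+\theta\ge1-y/4\ge1/(1+y/2).$$
By (4.4), $F'$ changes sign at most once on $(0,1]$, from positive to negative. Also $V(1)=0.552\ldots$ and $e^{-1}U(1)=0.545\ldots$. Hence $F>0$ on $(0,1]$, contradicting (4.2).

Now suppose $D>1$, and put $\rho=e^{-D}$. The bound $V(D)$ is too small for large $D$, and we improve it by showing that $w$ in (4.1) cannot jump.

The function $f(z)=v_t(x-b^{-\alpha}z)/b$ is at most one. It is a mixture of normal curves with variances at least one, so $\log f+z^2/2$ is convex. With $\lambda=(\log f)'(z)$ this gives
$$0\ge\log f(z+\lambda)\ge\log f(z)+\lambda^2/2,$$
a form of the gradient estimate of Hamilton (1993). Since $w=f^\alpha$ and $\alpha\le1$,
$$|w'|\le w\{2\log(1/w)\}^{1/2}\le L:=e^{-1/2}.$$

For $s>0$ let $z_s$ be the least positive solution of $zw(z)=s$. On $[0,z_s]$ we have $w(z)\ge\max\{\rho,\ s/z_s-L(z_s-z)\}$. It follows that, for some $\zeta>0$,
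$$\int_0^{z_s}w\ge\rho\zeta+\frac{(s/\zeta-\rho)^2}{2L}.$$
Indeed, if $z_s(\rho+Lz_s)\ge s$, take $\zeta=z_s$. Otherwise take $\zeta>z_s$ with $\zeta(\rho+L\zeta)=s$. The integral is then at least $s-Lz_s^2/2\ge s-L\zeta^2/2$, which equals the right side.

Now use $q^2/(2L)\ge\rho^{1/3}q-L\rho^{2/3}/2$ and $\rho\zeta+\rho^{1/3}s/\zeta\ge2\rho^{2/3}\sqrt s$ to get
$$\int_0^{z_s}w\ge\rho^{2/3}\big(2\sqrt s-e^{-2/3}-L/2\big).$$
Since $K(x)=\int_x^\infty sK(s)\,ds$ for $x\ge0$, Fubini's theorem gives
$$\int_0^\infty wK(wz)\,dz\ge\int_0^\infty sK(s)\int_0^{z_s}w\,dz\,ds.$$
The negative half-line is treated in the same way. Now $E|Z|=0.79788\ldots$ and $E|Z|^{3/2}=2^{3/4}\Gamma(5/4)/\sqrt\pi=0.8600\ldots$, so (4.1) yields
$$a\ge\rho^{2/3}\{2E|Z|^{3/2}-(e^{-2/3}+L/2)E|Z|\}>1.068\,\rho^{2/3}.$$
On the other hand, $e^{-D/3}(1+\kappa D)$ decreases on $[1,\infty)$ and equals $1.0632\ldots$ at $D=1$. So (4.2) gives $a\le\rho(1+\kappa D)<1.064\,\rho^{2/3}$, a contradiction.

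### *4.4. Nearly Uniform Kernels*

Let $d=1$ and $\omega=2.75$, and let $K$ be a smooth kernel supported on $[-2,2]$. On continuous functions of period $2\pi/\omega$, the recursion is a $C^2$ map near the constant $1$. Its derivative there is convolution with $\alpha(zK)'$, which multiplies $\cos\omega z$ by
$$\alpha\omega\int zK(z)\sin\omega z\,dz.$$
For the uniform density on $[-1,1]$ this expression equals $\alpha(\omega^{-1}\sin\omega-\cos\omega)>1.063\,\alpha$. It therefore exceeds one for all $\alpha\ge0.95$ if $K$ is close enough to that density in $L^1$.

We use the principle of linearized instability (Henry, 1981, Theorem 5.1.5). If a $C^2$ map on a Banach space has a fixed point at which its derivative has spectral radius above one, then for all small $\varepsilon$ there are orbits that start arbitrarily near that point and leave its $\varepsilon$-neighborhood.

Stop these orbits at their first exit, and call that time $0$. Their lengths tend to infinity, and after the first step their terms are equicontinuous. A subsequential limit is an ancient orbit with $\|v_0-1\|_\infty\ge\varepsilon$. So $(K,\alpha)$ is not rigid.

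## 5. Proof of Theorem 1

If $\beta>1$, put $s=(h^d/K(0))^{1/(\beta-1)}$. Then $u\le s$ implies $Tu\le s$. Since $s\to0$, (3.2) fails. Assume from now on that $\beta\le1$.

Cubes are half-open with sides parallel to the axes, and $|Q|$ denotes volume. The only probabilistic input is Theorem 1 of Nolan and Marron (1989), applied to indicators of cubes. For bounded $p$, it states that almost surely, for every $\delta>0$,
$$\sup\{|P_nQ-PQ|/|Q|:\ Q\text{ a cube of side at least }\delta a_n\}\to0.\tag{5.1}$$

Fix a center $x$, and let $\mu$ put mass $(nh^d)^{-1}$ at each point $(\xi_i-x)/h$. The functions $v_m(z)=T^mu(x+hz)$ satisfy
$$v_{m+1}(z)=\int K_{v_m(y)}(z-y)\,\mu(dy).$$
Call $v_m(y)$ the *level* of the atom $y$, and write $R=R(u)$.

### *5.1. Two Deterministic Bounds*

**(6) Lemma.** *There is $C=C(K,\alpha)$ such that, for every sample, every $m\ge0$, every $0<\tau<2^m/R$ and every cube $Q$ of side $\tau^{-\alpha}$,*
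$$\mu(Q\cap\{v_m\le\tau\})\le C\tau|Q|.$$

*Proof.* Choose $c_0>0$ and $\ell$, the reciprocal of an integer, such that $K(z)\ge c_0$ for $|z|\le\ell\sqrt d$. Put $c=c_0(\ell/2)^d$. By subdividing, we may suppose that $Q$ has side $\ell\tau^{-\alpha}$. Let $w_t=v_t/\tau$, and let $\bar\mu$ be the restriction of $c\mu/(\tau|Q|)$ to $Q$.

We first show that little mass can fall to a low level in one step:
$$\bar\mu\{w_{t-1}>1,\ w_t\le\sigma\}\le\sigma\qquad(\sigma>0,\ t\ge1).\tag{5.2}$$
Let $N$ be the set of atoms in question. For $y\in N$ with $v_{t-1}(y)=s>\tau$, let $q(y)$ be the largest dyadic subcube of $Q$ that contains $y$ and has side at most $\ell s^{-\alpha}$. Its side exceeds $\ell s^{-\alpha}/2$, so $K_s(z-y)\ge c/|q(y)|$ for $z\in q(y)$. The function
$$\Phi(z)=\int_N\frac{1\{z\in q(y)\}}{|q(y)|}\,\mu(dy)$$
thus satisfies $c\Phi\le v_t$ and $\int_Q\Phi=\mu(N)$.

If $\Phi(z)>0$, choose $y^*\in N$ whose cube is smallest among those containing $z$. The other cubes containing $z$ then contain $y^*$. Hence $c\Phi(z)\le c\Phi(y^*)\le v_t(y^*)\le\sigma\tau$. Integration over $Q$ gives (5.2).

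Now define
$$L_t=\bar\mu\{w_t\le1\},\qquad S_t=\int_{w_t\le1}w_t\,d\bar\mu,\qquad\nu_t=\bar\mu\{w_t\le1<w_{t-1}\}.$$
Clearly $L_t\le L_{t-1}+\nu_t$. By (5.2),
$$\nu_t\le1,\qquad S_t\ge\int_0^{\nu_t}(\nu_t-\sigma)\,d\sigma=\nu_t^2/2.$$

Next, low atoms raise the estimate on all of $Q$. If $y,z\in Q$ and $s\le\tau$, then
$$K_s(z-y)\ge c_0s^\beta\ge c\,(s/\tau)/|Q|,$$
because $\beta\le1$. Hence $w_t\ge S_{t-1}$ on $Q$. It follows that $S_t\ge L_tS_{t-1}$, and that $S_{t-1}\le1$ whenever $L_t>0$.

Suppose $L_m>2$. Then $m\ge1$, since for $m=0$ the hypothesis gives $L_0=0$. Let $l\ge0$ be least such that $L_t>2$ for $l<t\le m$. Working back from $S_{m-1}\le1$ gives
$$S_t\le2^{t+1-m}\qquad(l\le t\le m-1).$$
If $l\ge1$, then $L_l\le2$ by minimality. If $l=0$, then $L_0\le2^mS_0\le2$, because $w_0>2^{-m}$ at every atom. In either case
$$L_m\le2+\sum_{l<t<m}(2S_t)^{1/2}+1\le3+\frac{\sqrt2}{1-2^{-1/2}}<8.\qquad\square$$

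Atoms with levels in $(s/2,s]$ have kernels bounded by $s^\beta K((s/2)^\alpha\,\cdot)$. The suprema of $K(2^{-\alpha}\cdot)$ over a grid of unit cubes are summable. Summing over a grid of side $s^{-\alpha}$ therefore gives
$$\int_{s/2<v_m\le s}K_{v_m(y)}(z-y)\,\mu(dy)\le C\sup_Q\frac{\mu(Q\cap\{s/2<v_m\le s\})}{|Q|},\tag{5.3}$$
where $Q$ runs over cubes of side $s^{-\alpha}$. Apply Lemma 6 with $s=\tau,\tau/2,\ldots$ to obtain
$$\sup_z\int_{v_m\le\tau}K_{v_m(y)}(z-y)\,\mu(dy)\le C\tau\qquad(\tau<2^m/R).\tag{5.4}$$

**(7) Lemma.** *For each $A\ge1$ there are $\delta\in(0,1)$ and $B\ge1$, depending only on $K$, $\alpha$ and $A$, with the following property. If $\mu(Q)\le A|Q|$ for all cubes of side at least $\delta$, then*
$$\|v_m\|_\infty\le B(1+2^{-m}R)\qquad(m\ge1).$$

*Proof.* Let $B_m$ be the larger of $1$ and the highest level at step $m$. Put $\tau=\min(1,2^{m-1}/R)$. Use (5.4) for the levels up to $\tau$, and (5.3) for $s=2\tau,4\tau,\ldots$ with $s<2B_m$. The supremum in (5.3) is at most $A(1+\delta^ds^\beta)$. Hence
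$$\|v_{m+1}\|_\infty\le CA\{1+\log_2(B_m/\tau)+\delta^dB_m^\beta\}\le\tfrac14B_m+C_1(1+2^{-m}R),$$
if $\delta$ is small and $C_1\ge1$ is large. Since $B_0\le R$, induction gives the result with $B=4C_1$. $\square$

### *5.2. Sufficiency*

Work on the event (5.1), and suppose the conclusion fails. Along a subsequence there are then $h_n,u_n,m_n,x_n$ with $m_n-\log_2R(u_n)\to\infty$ and
$$|T^{m_n}u_n(x_n)-p(x_n)|\ge\varepsilon.$$
Under either hypothesis on $p$, we may assume that $p(x_n+h_nz)$ tends to a constant $\eta\ge0$, locally uniformly in $z$.

Let $\mu_n$ be the rescaled measure centered at $x_n$. By (5.1), $\mu_n(Q)\to\eta|Q|$ for every cube, and Lemma 7 applies for large $n$ with $A=\|p\|_\infty+1$. For $t\le0$ put
$$v_{n,t}(z)=T^{m_n+t}u_n(x_n+h_nz).$$
For each $t$ and all large $n$, we have $v_{n,t}\le2B$, and Lemma 6 and (5.4) hold for every $\tau\le1$.

The kernels $K_s$ with $\tau/2\le s\le2B$ are equicontinuous. They are dominated by $(2B)^\beta K((\tau/2)^\alpha\cdot)$, whose tails have uniformly small $\mu_n$-integrals because unit cubes have mass at most $A$. Lower levels contribute at most $C\tau$. So, for each $t$, the functions $v_{n,t}$ are equicontinuous, and along a further subsequence they converge locally uniformly to limits $v_t$.

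Insert in the recursion a continuous cutoff of the level, equal to $0$ below $\tau/2$ and to $1$ above $\tau$. The error is at most $C\tau$. Letting $n\to\infty$ and then $\tau\to0$ gives
$$v_{t+1}(z)=\eta\int K_{v_t(y)}(z-y)\,dy.\tag{5.5}$$
If $\eta=0$, then $v_0(0)=\eta$, a contradiction.

Let $\eta>0$. We show that the $v_t$ are bounded away from zero. Fix $\tau\le1$ with $C\tau\le\eta/2$. For cubes of side $\tau^{-\alpha}$, Lemma 6 gives
$$\int_Qv_{n,t}\,d\mu_n\ge\tau\{\mu_n(Q)-C\tau|Q|\},$$
and so $\int_Qv_t\ge\tau|Q|/2$.

For $s\le2B$ we have $K_s(z)\ge c_0(2B)^{\beta-1}s$ on a fixed ball about the origin. Thus (5.5) implies $v_{t+1}\ge\psi*v_t$, where $\psi$ is a positive multiple of the indicator of that ball. Some convolution power $\psi^{*k}$ is bounded away from zero on the centered cube of side $\tau^{-\alpha}$. Hence $v_t\ge\psi^{*k}*v_{t-k}$ has a positive lower bound that is independent of $t$ and $z$.

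It follows that $v_t(\eta^{-\alpha}\,\cdot)/\eta$ is an ancient orbit. Rigidity gives $v_0(0)=\eta$, again a contradiction.

### *5.3. Necessity of Rigidity*

Let $(v_t)$ be a nontrivial ancient orbit. After a shift in space and time, $v_0(0)\ne1$. Take a uniformly continuous $p$ with $p(0)=1$, take $h=a_n$, and use the pilots $u^{(m)}(x)=v_{-m}(x/h)$. Their sizes $R(u^{(m)})$ are bounded by a constant $R_0$.

Lemma 7 bounds all their iterates, and (5.4) holds at every step for $\tau<1/R_0$. The passage to the limit in (5.5), repeated $m$ times, shows that $T^mu^{(m)}(0)\to v_0(0)$ almost surely for each fixed $m$. The convergence persists in probability if $m=m_n\to\infty$ slowly enough. Thus (3.2) fails with $M_n=m_n-\log_2R_0$. $\square$

## 6. Proofs of Theorems 2, 4 and 5

Throughout this section $K$ is normal.

### *6.1. Self-consistent Estimators*

Identify a pilot with its values at the observations, and allow zero values. The map $T$ is continuous on $[0,\infty)^n$, and its nonzero fixed points are strictly positive.

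Let $\beta\le1$. Consistency of the fixed points follows from (3.2), so only existence remains. Let $n$ be large and $u\in[0,H]^n$. Levels up to $1$ contribute at most $K(0)h^{-d}$ to $Tu$. Higher levels contribute at most $H/4+C_1$, as in Lemma 7. So $[0,H]^n$ is invariant for large $H$.

Next, $\sum_iTu(\xi_i)=\sum_jg_j(u_j)$, where
$$g_j(s)=(nh^d)^{-1}\sum_iK_s((\xi_i-\xi_j)/h).$$
Each $g_j$ is continuous and positive on $(0,H]$, and $g_j(s)/s^\beta\to K(0)h^{-d}>1$ as $s\to0$. Hence $g_j(s)\ge\min(s,\varepsilon)$ for all $j$ and some $\varepsilon\in(0,1)$. The compact convex set $\{u\in[0,H]^n:\sum u_j\ge\varepsilon\}$ is therefore invariant, and Brouwer's theorem gives a fixed point.

Now let $\beta>1$. Fix a ball $\mathcal B$ such that, almost surely, $P_n\mathcal B>1-2^{-\beta-3}$ eventually. Let
$$\mathcal W=\{w\in[0,1]^n:\ w_i\ge1/2\text{ whenever }\xi_i\in\mathcal B\}.$$
For $w\in\mathcal W$, the mean $\bar w=n^{-1}\sum w_j^\beta$ is at least $2^{-\beta-1}$. Define $s=s(w)$ by $s^{\beta-1}=h^d/(K(0)\bar w)$, and put
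$$\Psi(w)_i=\frac{T(sw)(\xi_i)}s=\frac{\sum_jw_j^\beta\exp\{-(sw_j)^{2\alpha}|\xi_i-\xi_j|^2/(2h^2)\}}{\sum_jw_j^\beta}.$$
The observations outside $\mathcal B$ carry at most a quarter of the weight in this average. Also $s^\alpha/h=O(h^{1/(\beta-1)})\to0$. So $\Psi$ maps $\mathcal W$ into itself for large $n$, and has a fixed point $w$. The estimator $T(sw)$ is self-consistent, and is bounded by $s\le Ch^{d/(\beta-1)}$. $\square$

### *6.2. Proof of Theorem 4*

Put $Y_n(x)=\sup_{u,m}(p(x)-T^mu(x))_+\le p(x)$, with $m$ restricted as in the theorem. The $L^1$ errors are at most $2\int Y_n$. It is therefore enough to show that $Y_n(x)\to0$ in probability at each Lebesgue point $x$ with $\eta=p(x)>0$. Lemma 7 is no longer available, and we replace it by a bound in measure.

Center $\mu_n$ at $x$, and let $W(z)=e^{-|z|}$. Then $p(x+h\,\cdot)\to\eta$ in $L^1(W\,dz)$. By Chebyshev's inequality, $W\mu_n\to\eta W\,dz$ weakly in probability.

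Let $G=G_{n,\varepsilon}$ consist of the atoms of those observations that have no other observation within distance $\varepsilon n^{-1/d}$. Let $\bar p$ be the average of $p$ over balls of that radius. Then $\bar p(x+h\,\cdot)\to\eta$ in $L^1(W\,dz)$ as well, so
$$E\int_{G^c}W\,d\mu_n\le\int W(z)p(x+hz)\min\{1,C\varepsilon^d\bar p(x+hz)\}\,dz\le C\varepsilon^d+o(1).$$

Suppose that $\mathbf P\{Y_n(x)>\sigma\}>\sigma$ infinitely often, for some $\sigma>0$. By Markov's inequality we can select a deterministic sequence of samples for which $Y_n(x)>\sigma$, $W\mu_n\to\eta W\,dz$ weakly, and
$$\limsup_n\int_{G^c}W\,d\mu_n\le C'\varepsilon^{d/2}\qquad(\varepsilon=1/2,1/4,\ldots).\tag{6.1}$$
Choose $u_n$ and $m_n$ witnessing $Y_n(x)>\sigma$, and define $v_{n,t}$ as in Sect. 5.2.

*Tightness of the levels.* Let $y$ be any atom. By packing, the part of $G\setminus\{y\}$ within distance $r$ of $y$ has mass at most $(3r/\varepsilon)^d$, for every $r>0$. For $s\ge1$,
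$$W(z)K_s(z-y)\le CW(y)s^\beta\exp(-s^{2\alpha}|z-y|^2/4).$$
Hence
$$\int_{G\setminus\{y\}}W(z)K_s(z-y)\,\mu_n(dz)\le C\varepsilon^{-d}W(y).\tag{6.2}$$

Let $I_m$ be the integral of the $m$th rescaled iterate over $G$ against $W\mu_n$. An atom of level $s>1$ contributes at most $K(0)s/(nh^d)\le s/4$ at its own position. Levels up to $1$ always contribute at most $K(0)h^{-d}\le n$, and by (5.4) at most $C$ once $m>\log_2R$. So
$$I_0\le CR,\qquad I_{m+1}\le\tfrac14I_m+C_\varepsilon(1+n1\{m\le\log_2R\}).$$
Since $m_n\ge\log_2(nR)$, it follows that $\limsup_nI_{m_n+t}\le2C_\varepsilon$ for each $t$. With (6.1), this gives
$$\lim_{H\to\infty}\limsup_n\int_{v_{n,t}>H}W\,d\mu_n=0.\tag{6.3}$$

*Passage to the limit.* For $H=2,4,\ldots$, let $\chi_H$ be a continuous function with values in $[0,1]$, equal to $1$ on $[2/H,H]$ and to $0$ outside $[1/H,2H]$. Put
$$v^H_{n,t+1}(z)=\int\chi_H(v_{n,t}(y))K_{v_{n,t}(y)}(z-y)\,\mu_n(dy).$$
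For fixed $H$ these functions are locally bounded and locally equicontinuous. Along a subsequence, $v^H_{n,t}\to v^H_t$ locally uniformly for all $t$ and $H$. Let $v_t$ be the increasing limit of $v^H_t$ as $H\to\infty$.

By (5.4) and (6.2),
$$\int_G(v_{n,t+1}-v^H_{n,t+1})W\,d\mu_n\le\frac CH+\frac{K(0)I_{m_n+t}}{nh^d}+C\varepsilon^{-d}\int_{v_{n,t}>H}W\,d\mu_n.$$
In view of (6.1) and (6.3), the difference $v_{n,t}-v^H_{n,t}$ tends to zero in $W\mu_n$-measure as $n\to\infty$ and then $H\to\infty$. Consequently the image of $W\mu_n$ under $y\mapsto(y,v_{n,t}(y))$ converges weakly on $\mathbf R^d\times[0,\infty]$ to the image of $\eta W\,dy$ under $y\mapsto(y,v_t(y))$. By (6.3), $v_t$ is finite almost everywhere.

Test this convergence against the bounded continuous function $\chi_H(s)K_s(z-y)/W(y)$, and let $H\to\infty$. This proves (5.5). The conclusion of Lemma 6 also passes to the limit, by the portmanteau theorem, with a larger constant. Hence (5.4) holds for the limit too.

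*Boundedness of the limit.* Levels up to $1$ contribute at most $C$ to (5.5), and the remaining kernels have variances at most one. So the integrals of $v_t$ over unit cubes are uniformly bounded. For $s\ge1$ we have $K_s\le Cs^{1/2}k$, where $k(z)=|z|^{-d/2}e^{-|z|^2/4}$. Thus
$$v_{t+1}\le C+C\,k*v_t^{1/2}.$$
The $L^{3/2}$ norms of $k$ over a unit grid are summable. Young's inequality therefore bounds $v_{t+1}$ in $L^6$ on unit cubes, and Hölder's inequality then bounds $v_{t+2}$ in $L^\infty$. These bounds do not depend on $t$.

The positive lower bound follows as in Sect. 5.2, and continuity then follows from (5.5). Rigidity gives $v_0\equiv\eta$. But $\liminf_nv_{n,0}(0)\ge\sup_Hv^H_0(0)=\eta$, contrary to the choice of $u_n$ and $m_n$. $\square$

### *6.3. Proof of Theorem 5*

Let $S'$ be the closed $2\varepsilon$-neighborhood of $S$, with $\varepsilon$ so small that $p$ is positive and $C^r$ near $S'$. Below, $x$ lies within $\varepsilon$ of $S$, $u_m=T^mu$, and $m\ge\log_2R+\log n$. By Theorem 1, $u_m/p\to1$ uniformly on $S'$. We compare $u_{m+1}$ with
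$$J(x)=\frac1{nh^d}\sum_{\xi_i\in S'}K_{p(\xi_i)}\Big(\frac{x-\xi_i}h\Big).$$

*The error of $J$.* This is an average of independent terms whose sizes and variances are $O(h^{-d})$. Their Lipschitz constants in $(x,h)$ are polynomial in $n$. Bernstein's inequality on a grid of polynomial size shows that almost surely, for large $n$,
$$|J-EJ|\le C(\log n/(nh^d))^{1/2}$$
uniformly in $x$ and $h$.

For the bias we use the standard expansion (McKay, 1993; Jones, McKay and Hu, 1994). Up to an exponentially small error, $EJ(x)$ is the integral of $p(x+hz)K_{p(x+hz)}(z)$ over $|z|\le\varepsilon/h$. The first $r$ derivatives of the integrand in $h$ are $O(e^{-c|z|^2})$. In Taylor's formula, the coefficient of $h^j$ integrates to
$$\sum_{|\gamma|=j}\frac{EZ^\gamma}{\gamma!}\,\partial^\gamma(p^{1-j\alpha})(x).$$
This vanishes for odd $j$, and also for $j=2$ when $\alpha=1/2$. Hence $EJ-p=O(h^r)$.

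*Observations outside $S'$.* These are at distance at least $\varepsilon$ from $x$. Write $e^{-|z|^2/2}=e^{-|z|^2/4}e^{-|z|^2/4}$, and apply (5.3) and Lemma 6 to one factor. The observations with levels in $(s/2,s]$ then contribute at most $Cs\exp(-cs^{2\alpha}/h^2)$ to $u_{m+1}(x)$. By Lemma 7 only $s\le4B$ occurs. The sum over dyadic $s$ is $O(h^{1/\alpha})$.

Now assume the support condition. By convexity and (5.1), there is $c>0$ such that, for each fixed $\tau$ and large $n$, every cube of side $\tau^{-\alpha}$ centered at an atom has $\mu(Q)\ge c|Q|$. For small $\tau$, Lemmas 6 and 7 show that at least half of this mass has level in $(\tau,2B]$ at step $m-1$. Since $K>0$, all levels at step $m$ exceed a positive constant. The sum over $s$ is then exponentially small in $1/h^2$.

*Observations in $S'$.* Those farther than $h\log n$ from $x$ contribute at most $1/n$ to $u_{m+1}(x)$ and to $J(x)$. For the others, both $u_m(\xi_i)$ and $p(\xi_i)$ equal $p(x)(1+o(1))$, and we apply the mean value theorem in $\log s$. We have
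$$s\,\partial_sK_s(z)=\alpha(d-s^{2\alpha}|z|^2)K_s(z).$$
By (5.1) and (4.3), the supremum of its modulus over this shrinking range of $s$ has $\mu$-integral at most $(2\alpha\kappa+o(1))p(x)$, uniformly in $x$ and $h$. Moreover $2\alpha\kappa<1$.

Fix $\lambda\in(2\alpha\kappa,1)$. Let $e_m(t)$ be the supremum of $|u_m/p-1|$ within distance $t$ of $S$. Let $\Delta$ be the expression in braces in the theorem, without its last term under the support condition. The three estimates combine to give
$$e_{m+1}(t)\le\lambda\,e_m(t+h\log n)+C\Delta\qquad(0\le t\le\varepsilon).$$
Apply this $\lceil\log n/\log(1/\lambda)\rceil$ times, which is allowed because $h\log^2n\to0$. The result is $e_m(0)\le1/n+C\Delta/(1-\lambda)$ for all $m\ge\log_2R+C\log n$. $\square$
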